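# On the Ratio of Two Positive Numbers, Which Takes One Identity Not To Be Convexifiable

Claude

*Autonomous unpublished manuscript*

**Abstract** Can a change of scale make the ratio $x_2/x_1$ convex, or concave, near some point of the positive orthant? Crouzeix proved that no strictly increasing continuous change of scale does so. We obtain this from one linear identity and the midpoint inequality, for every strictly monotone change of scale, without derivatives, duality or continuity. The same argument shows that a real-valued convex function on an open convex set is constant as soon as it is constant along rays from the origin.

**Keywords** Convexifiability, Quasiconvex Functions, Linear Fractional Functions, Level Sets

**Mathematics Subject Classification** 26B25 · 91B16

## 1 Introduction.

Composing a function $f$ with a strictly increasing function $k$ relabels its level sets and leaves their shapes alone. Hence $k\circ f$ can be convex only if $f$ is quasiconvex. In consumer theory the corresponding question is whether convex preferences have a concave utility. In fractional programming it is whether a ratio can be traded for a convex objective. The general problem goes back to de Finetti [5] and Fenchel [6], and was studied in depth by Kannai [7].

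Crouzeix [4] proves that $x_2/x_1$ is neither convexifiable nor concavifiable in any neighborhood of any point of the positive orthant. We take this result, announced in his abstract and proved in his Section 8, as the main theorem of [4]. His proof computes, case by case, the support function of a disc cut by a moving half-plane. It then locates a kink in that function and places the kink at a point where $k^{-1}$ is differentiable. The tool behind it is a characterization of convexity by support functions, recalled from [3] as Theorem 4.1 of [4].

The obstruction itself is older. Aumann [2] argued geometrically that straight, nonparallel indifference lines exclude a concave utility. Monteiro [10] and Reny [11] proved general theorems of this kind, which cover the ratio, and Reny's is presented as a simple proof inspired by Aumann's argument. The idea of reaching a contradiction by carrying an increment from one level line to the next belongs to this tradition. I describe these three papers from memory and have not compared their proofs with mine line by line. Krylov [9] treats a related function of three variables through its Hessian, for smooth $k$.

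What is offered here is a reduction of the whole proof for the ratio to the identity

$$
q\,(a+q^{n-1}d)+(a+q^{n+1}d)=(1+q)\,(a+q^{n}d). \tag{1}
$$

It says that a function constant along rays sees a geometric progression as if it were an arithmetic one. No geometric construction or regularity property of convex functions is needed, and one argument treats all points, for both convexity and concavity.

The main proof is in Section 4 and depends on nothing else in the paper. Section 3 gives, for completeness, a short classical proof of the characterization by support functions. Section 5 extends the main argument to other functions, and Section 6 shows that no fixed finite set of points can replace its infinite sequence.

## 2 Notation.

We write $P=\{x\in\mathbb R^2: x_1>0,\ x_2>0\}$. A **scaling function** is a strictly increasing, continuous, real-valued function. A function $f$ is **convexifiable** on a convex set $V$ if $k\circ f$ is convex on $V$ for some scaling function $k$ defined on $f(V)$. The term **concavifiable** is defined likewise.

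A function $g$ on $V$ is **constant along rays** if $g(\lambda x)=g(x)$ whenever $\lambda>0$ and both $x$ and $\lambda x$ belong to $V$.

For $f:\mathbb R^m\to[-\infty,+\infty]$ and $t\in\mathbb R$, the **level set** $S_t$ and its **support function** are

$$
S_t=\{x: f(x)\le t\},\qquad F(x^*,t)=\sup\{\langle x^*,x\rangle : x\in S_t\},
$$

with $\sup\emptyset=-\infty$. The function $f$ is **quasiconvex** if all $S_t$ are convex, and **convex** if its epigraph is convex. An extended-real-valued function is **concave** if the concavity inequality holds between any two points where it exceeds $-\infty$. This is equivalent to convexity of its hypograph.

## 3 Convexity Read on the Level Sets.

The following proof rests on Fenchel's way of looking at level sets [6], and no novelty is claimed for it.

**Theorem 3.1** [3,4] *A lower semi-continuous quasiconvex function $f:\mathbb R^m\to[-\infty,+\infty]$ is convex if and only if $F(x^*,\cdot)$ is concave for every $x^*$.*

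*Proof* Convexity of the epigraph means that

$$
\lambda S_s+(1-\lambda)S_t\subseteq S_{\lambda s+(1-\lambda)t}
$$

whenever $0<\lambda<1$ and $S_s,S_t$ are nonempty. The set on the right is closed and convex, so it is the intersection of the closed half-spaces containing it. The inclusion is therefore equivalent to the inequality between the support functions of the two sides,

$$
\lambda F(x^*,s)+(1-\lambda)F(x^*,t)\le F(x^*,\lambda s+(1-\lambda)t)\qquad\forall x^*.
$$

Since $F(x^*,t)>-\infty$ exactly when $S_t\neq\emptyset$, these inequalities express the concavity of all the functions $F(x^*,\cdot)$. $\square$

## 4 The Ratio $x_2/x_1$ in One Identity.

**Theorem 4.1** *Let $f(x)=x_2/x_1$, let $V\subseteq P$ be nonempty, open and convex, and let $k:f(V)\to\mathbb R$ be strictly monotone. Then $g=k\circ f$ is neither convex nor concave on $V$.*

*Proof* Since $-k$ is also strictly monotone, it is enough to exclude convexity. Assume that $g$ is convex.

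Fix $a\in V$ and $q\in(0,1)$ with $qa\in V$. Take $d=(0,-1)$ if $k$ increases and $d=(0,1)$ if $k$ decreases, and set

$$
p_n=a+q^nd .
$$

As $p_n\to a$, there is $N$ such that $p_n$ and $qp_n$ lie in $V$ for all $n\ge N$. By the choice of $d$, the numbers $u_n=g(p_n)$, $n\ge N$, increase strictly and stay below $g(a)$.

By (1), the midpoint of $q\,p_{n-1}$ and $p_{n+1}$ is $\frac{1+q}{2}\,p_n$. Since $g$ is convex and constant along rays,

$$
2u_n\le u_{n-1}+u_{n+1}\qquad\forall n>N. \tag{2}
$$

Thus every increment $u_{n+1}-u_n$, $n\geq N$, is at least $u_{N+1}-u_N>0$. Hence $u_n\to+\infty$, which contradicts $u_n<g(a)$. $\square$

Every neighborhood of a point of $P$ contains such a set $V$, so the ratio is nowhere locally convexifiable and nowhere locally concavifiable. This is the theorem of [4] in full. The proof uses only the midpoint inequality, and $k$ need not be continuous.

## 5 When a Convex Function Is Constant Along Rays.

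The form of the ratio served only to make $g$ constant along rays and to provide a segment on which $g$ increases. Convexity supplies such a segment by itself.

**Theorem 5.1** *Let $V\subseteq\mathbb R^m$ be open and convex. If $g:V\to\mathbb R$ is convex and constant along rays, then $g$ is constant.*

*Proof* Assume that $g(b)<g(c)$ for some $b,c\in V$. Prolong the segment from $b$ to $c$ beyond $c$, up to a point $a\in V$. The slopes of a convex function on a line are nondecreasing, so $g$ increases strictly from $c$ to $a$.

Take $d=c-a$, choose $q\in(0,1)$ with $qa\in V$, and set $p_n=a+q^nd$. The numbers $u_n=g(p_n)$ increase strictly and stay below $g(a)$. For large $n$ we have $qp_{n-1}\in V$, so (1) gives (2). As before, $u_n\to+\infty$, a contradiction. $\square$

Applying the theorem to $\pm k\circ f$ shows the following. If $f$ is constant along rays and nonconstant on an open convex set $V$, then no strictly monotone real-valued $k$ makes $k\circ f$ convex or concave on $V$. We give two applications.

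**Corollary 5.1** *Let $A,B$ be affine functions on $\mathbb R^m$, with $B>0$ on a nonempty open convex set $V$. Then $f=A/B$ is convexifiable on $V$ if and only if the linear parts of $A$ and $B$ are linearly dependent.*

*Proof* a) Assume that the linear parts are independent. Then $A$ and $B$ have a common zero. After moving the origin to that point, $f$ is constant along rays. It is not constant on $V$, because no function $A-\gamma B$ with $\gamma\in\mathbb R$ vanishes on a nonempty open set. By Theorem 5.1, $f$ is not convexifiable.

b) Assume that they are dependent. If $B$ is constant, $f$ is affine. Otherwise $f=\gamma+\delta/B$ for some constants $\gamma,\delta$. If $\delta\ge0$, then $f$ is convex. If $\delta<0$, the scaling function $k(t)=1/(\gamma-t)$, $t<\gamma$, makes $k\circ f=B/|\delta|$ affine. $\square$

The second application is Krylov's quasiconvex function

$$
f(x,y,z)=(z/x)^\alpha+(z/y)^\alpha,\qquad x,y,z>0 .
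$$

It is shown in [9] that, for $0<\alpha\le1$, no twice continuously differentiable $k$ with nonvanishing derivative makes $k\circ f$ locally convex or concave. This function is constant along rays and strictly increasing in $z$. The conclusion therefore holds for every $\alpha>0$ and every strictly monotone $k$. In particular, Remark 1.1 of the arXiv version of [9], according to which $\exp(\lambda f)$ can be made locally strictly convex when $\alpha>1$, cannot be correct.

## 6 Would Finitely Many Points Do?

One might hope to replace the sequence $(p_n)$ by a few points, chosen independently of $k$, on which the convexity inequalities are already contradictory. This is impossible. The construction below is of Afriat's type [1]; general results on finite sets are given by Richter and Wong [12] and Kannai [8].

**Proposition 6.1** *Let $f(x)=x_2/x_1$ and let $E\subset P$ be finite and nonempty. There exist a scaling function $k$ and a convex function $G:\mathbb R^2\to\mathbb R$ such that $G=k\circ f$ on $E$.*

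*Proof* Let $t_0<\dots<t_r$ be the values of $f$ on $E$, and let $E_j=\{x\in E: f(x)=t_j\}$. We construct affine functions

$$
\ell_j(x)=c_j+M_j(x_2-t_jx_1),
$$

starting from $c_0=M_0=0$. For $j\ge1$, first choose $c_j>c_{j-1}$ so large that $\ell_i\le c_j$ on $E_j$ for all $i<j$. Next choose $M_j$ so large that $\ell_j\le0$ on $E_0\cup\dots\cup E_{j-1}$. This is possible because $x_2-t_jx_1<0$ on that finite set.

The convex function $G=\max_j\ell_j$ equals $c_j$ on $E_j$. Any scaling function with $k(t_j)=c_j$ for all $j$ completes the proof. $\square$

## 7 Conclusion

Along the points $a+q^nd$, with $q<1$ close to $1$, a convex function that is constant along rays produces an eventually convex sequence, and such a sequence cannot be both strictly increasing and bounded. This proves that the ratio of two positive numbers is neither locally convexifiable nor locally concavifiable. The only limiting argument is the Archimedean property of the real numbers, and no fixed finite configuration of points can take its place.
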